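\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts,latexsym}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Exact limit criteria for $m$-dependent sums]{Exact limit criteria for $m$-dependent sums: weak convergence of null arrays and moderate deviations of stationary sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a sum of uniformly negligible $m$-dependent real random variables can be rewritten, by an explicit telescoping correction, with new summands whose independent copies produce the same limit laws. The comparison is quantitative and uniform in the number of terms, and it requires neither moments nor stationarity. It gives necessary and sufficient conditions for convergence to any given law, and in particular a Lindeberg--L\'evy--Feller theorem. For stationary $m$-dependent sequences and monotone scales, we also find the necessary and sufficient form of the Chen--Ledoux condition for Gaussian moderate deviations. We apply it to the generalised bipower variation of Brownian motion.
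\end{abstract}

\maketitle

\section{Motivation and context}

For independent summands, the main limit theorems come with conditions that are both necessary and sufficient. Consider a null array, that is, a triangular array whose entries tend to zero in probability uniformly over each row. The criteria of L\'evy, Feller and Gnedenko decide from the laws of the entries whether the row sums converge, and to which law \cite{GK}. The central limit theorem (CLT) is a special case.

\medskip

The moderate deviation principle (MDP) has a similar criterion. Let $b_n\to\infty$ with $b_n/\sqrt n\to0$, and let $S_n=X_1+\dots+X_n$. We say that $S_n$ satisfies the MDP with variance $\sigma^2$ if, for every Borel set $A$,
\begin{align*}
-\inf_{\mathring A}I&\le\liminf_{n\to\infty}\frac1{b_n^2}\log\PP\Big(\frac{S_n}{b_n\sqrt n}\in A\Big)\\
&\le\limsup_{n\to\infty}\frac1{b_n^2}\log\PP\Big(\frac{S_n}{b_n\sqrt n}\in A\Big)\le-\inf_{\bar A}I,
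\end{align*}
where $I(x)=x^2/2\sigma^2$. For $\sigma=0$ we take $I(0)=0$ and $I=\infty$ elsewhere. For centred i.i.d.\ variables with finite variance and a regular sequence $b_n$, the MDP is equivalent to the Chen--Ledoux condition \cite{C91,L,EL}
\begin{equation}\label{CL}
\frac1{b_n^2}\log\Big(n\,\PP\big(|X_1|>b_n\sqrt n\big)\Big)\longrightarrow-\infty .
\end{equation}

Many statistics are sums of $m$-dependent terms, meaning that $(X_j)_{j\le k}$ and $(X_j)_{j>k+m}$ are independent for every $k$. Djellout, Guillin, Jiang and Samoura \cite{DGJS} study two of them, the Hayashi--Yoshida estimator and the generalised bipower variation. They use a version of \eqref{CL} as a sufficient condition, and they recall that it is necessary in the i.i.d.\ case. We ask what the exact conditions are under $m$-dependence.

\medskip

The question already arises for convergence in law. The $m$-dependent CLT goes back to Hoeffding and Robbins \cite{HR}, Diananda \cite{Di} and Orey \cite{O}, and Janson \cite{J21} proved that Lindeberg's condition alone is sufficient. Non-Gaussian limits are studied in \cite{Be,He,JK,Ko,BJMW}. Harrelson and Houdr\'e \cite{HH} give necessary and sufficient conditions for stationary sequences that are themselves infinitely divisible. To our knowledge, the existing criteria all assume more than negligibility: moments, regular variation, a bound on sums such as $\sum_k\E(X_k^2\wedge1)$, or a special structure.

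\medskip

The obstacle is cancellation. Let $U_k$ be standard normal and let $B_k$ be Bernoulli with parameter $n^{-1/2}$, all independent. Put
$$X_{n,k}=n^{-1/2}U_k+B_k-B_{k-1},\qquad 1\le k\le n.$$
This null array is $1$-dependent. Its row sums converge to $\mathcal N(0,1)$ and their variances converge to $1$, although a row has about $2\sqrt n$ entries of modulus close to $1$. Here the cancellation is visible. In general it may be only approximate, truncation can destroy it, and the sequence need not be a local function of independent variables.

\medskip

{\bf The corrected summands.} Sums over consecutive blocks of length $m$ are $1$-dependent, so we work under the following condition.

\vspace{5pt}
\noindent\textbf{(C1)} The real variables $X_k$ are adapted to a filtration $(\F_k)$, and $(X_j)_{j\ge k+2}$ is independent of $\F_k$ for every $k$.
\vspace{5pt}

Every $1$-dependent sequence satisfies \textbf{(C1)} with its natural filtration. Given $\F_k$-measurable variables $Z_k$, we write
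\begin{equation}\label{YM}
Y_k=X_k+Z_k-Z_{k-1},\qquad M_k=S_k+Z_k,
\end{equation}
so that $M_k-M_{k-1}=Y_k$. The choice $Z_k=\E(X_{k+1}|\F_k)$ is Gordin's martingale approximation \cite{Go}, which is also the starting point of \cite{J21}. We replace the conditional mean by a location parameter that always exists. For arrays it is a circular mean, and for stationary sequences it is a median.

\medskip

Section 2 states the results and Section 3 proves them. The appendix contains a maximal inequality for $(M_k)$, which is used throughout, and a lemma on tail conditions.

\section{Main Results}

We write $\tr x=|x|\wedge1$.

\subsection{Comparison with a sum of independent variables}

Let $X_1,\dots,X_N$ satisfy \textbf{(C1)}, with $X_k=0$ for all other $k$. Set
$$\varepsilon=\max_k\E\tr{X_k},\qquad \tau=\varepsilon^{1/3},\qquad G_k=\E\big(e^{iX_{k+1}}\big|\F_k\big).$$
For $1\le k<N$, let $\mu_k$ be a conditional median of $X_{k+1}$ given $\F_k$. The \emph{circular mean} $Z_k$ is the argument of $G_k$ that lies in $(\mu_k-\pi,\mu_k+\pi]$, with $Z_k=\mu_k$ if $G_k=0$. Put $Z_k=0$ for all other $k$, define $Y_k$ by \eqref{YM}, and let
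\begin{equation}\label{xi}
\xi_k=Y_k\one_{\{|Y_{k-1}|\le\tau\}}+Y_{k+1}\one_{\{|Y_k|>\tau\}}.
\end{equation}
Thus a term that follows a large term is moved back by one place. We have $\xi_1+\dots+\xi_N=S_N$.

\begin{thm}\label{main}
For every $T>0$ there is a constant $C_T$, depending only on $T$, such that for every $N$ and all $X_1,\dots,X_N$ satisfying \textbf{(C1)},
$$\int_{-T}^T\Big|\E e^{itS_N}-\prod_{k=1}^N\E e^{it\xi_k}\Big|\,dt\le C_T\,\varepsilon^{1/30}.$$
Moreover $\max_k\E\tr{\xi_k}\le18\varepsilon$.
\end{thm}

We have not tried to optimise the exponent. The bound involves nothing but $\varepsilon$, so the classical criteria carry over in both directions.

\begin{cor}\label{array}
Let $(X_{n,k})$ be an array whose finite rows satisfy \textbf{(C1)}, with $\max_k\E\tr{X_{n,k}}\to0$. Define $\xi_{n,k}$ row by row by \eqref{xi}, and let $\xi^*_{n,k}$ be independent variables with the same laws. For all constants $c_n$ and every probability law $\mathcal L$,
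$$\sum_kX_{n,k}-c_n\Longrightarrow\mathcal L\quad\text{if and only if}\quad\sum_k\xi^*_{n,k}-c_n\Longrightarrow\mathcal L .$$
Only infinitely divisible laws can occur. Suppose that $\mathcal L$ has characteristic function
$$\exp\Big(i\beta t-\frac{\sigma^2t^2}2+\int\big(e^{itx}-1-itx\one_{\{|x|\le h\}}\big)\,\nu(dx)\Big),$$
where $h>0$ and $\nu(\{\pm h\})=0$. Then the convergence holds if and only if
\begin{enumerate}[\rm(a)]
\item $\sum_k\PP(\xi_{n,k}>x)\to\nu((x,\infty))$ and $\sum_k\PP(\xi_{n,k}<-x)\to\nu((-\infty,-x))$ for every $x>0$ with $\nu(\{\pm x\})=0$;
\item $\sum_k\Var\big(\xi_{n,k}\one_{\{|\xi_{n,k}|\le h\}}\big)\to\sigma^2+\int_{|x|\le h}x^2\,\nu(dx)$;
\item $\sum_k\E\big(\xi_{n,k}\one_{\{|\xi_{n,k}|\le h\}}\big)-c_n\to\beta$.
\end{enumerate}
\end{cor}

\begin{rem}
The case $\nu=0$ is the exact criterion for the CLT, and the case $\nu=0$, $\sigma=0$ is the exact criterion for the weak law of large numbers. After blocking, the corollary covers every $m$-dependent null array with $m$ fixed. It also covers $m=m_n$ when the sums over blocks of length $m_n$ form a null array.
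\end{rem}

\begin{rem}
Only one-step conditional laws enter \eqref{xi}, although they may depend on the whole past. Suppose that $X_k=f_k(U_k,U_{k+1})$ with independent $U_k$, and take $\F_k=\sigma(U_j,\,j\le k+1)$. Then $Z_k$ can be taken to be a function of $U_{k+1}$, and $\xi_k$ is a function of $U_{k-1},\dots,U_{k+2}$. This includes the generalised bipower variation of any process with independent increments. For such processes and deterministic observation times, the corollary also applies to the $2$-dependent form of the Hayashi--Yoshida estimator used in \cite{DGJS}, whenever its summands form a null array.
\end{rem}

\subsection{Moderate deviations for stationary sequences}

We use two further conditions. The first implies \textbf{(C1)} and ergodicity.

\vspace{5pt}
\noindent\textbf{(C2)} $X_k=f(\omega_k)$ and $\F_k=\sigma(\omega_j,\,j\le k)$, where $(\omega_k)_{k\in\mathbb Z}$ is a stationary $1$-dependent sequence and $f$ is measurable. The choice $\omega_k=X_k$ is allowed.

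\vspace{5pt}
\noindent\textbf{(C3)} $b_n>0$ is nondecreasing and tends to $\infty$, while $b_n/\sqrt n$ is nonincreasing and tends to $0$.
\vspace{5pt}

Here $Z_k$ is a \emph{conditional median} of $X_{k+1}$ given $\F_k$, obtained from $Z_0$ by shifting, and $Y_k$ is given by \eqref{YM}. This correction does not depend on $n$. No moment of $X_1$ is assumed. We first identify the variance.

\begin{prop}\label{clt}
Under \textbf{(C2)}, the following are equivalent.
\begin{enumerate}[\rm(a)]
\item $S_n/\sqrt n\Longrightarrow\mathcal N(0,\sigma^2)$ for some $\sigma\ge0$.
\item $\E Y_1^2<\infty$ and $\E Y_1=0$.
\item $X_k=D_k+H_{k-1}-H_k$, where $(D_k,H_k)$ are the shifts of an $\F_0$-measurable pair and the $D_k$ are square integrable martingale differences.
\end{enumerate}
In that case $\sigma^2=\E D_1^2=\lim_nn^{-1}\E(Y_1+\dots+Y_n)^2$.
\end{prop}

\begin{thm}\label{mdp}
Under \textbf{(C2)} and \textbf{(C3)}, the following are equivalent.
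\begin{enumerate}[\rm(i)]
\item $S_n$ satisfies the MDP with some variance $\sigma^2\ge0$.
\item There is $c>0$ such that, for all large $A$,
$$\limsup_{n\to\infty}\frac1{b_n^2}\log\PP\big(|S_n|>Ab_n\sqrt n\big)\le-cA^2.$$
\item $\E Y_1^2<\infty$, $\E Y_1=0$, and
\begin{align}
\frac1{b_n^2}\log\Big(n\,\PP\big(|Y_1|>b_n\sqrt n\big)\Big)&\longrightarrow-\infty,\label{CLY}\\
\frac1{b_n^2}\log\PP\big(|X_1|>b_n\sqrt n\big)&\longrightarrow-\infty.\label{CLX}
\end{align}
\end{enumerate}
In that case $\sigma^2$ is the variance in Proposition \ref{clt}.
\end{thm}

\begin{rem}
The factor $n$ appears for $Y_1$ and not for $X_1$. If $b_n^2\ge c\log n$, this factor is immaterial and {\rm(iii)} reduces to \eqref{CL} with $\E X_1=0$. For slower scales \eqref{CL} is not necessary. Take $X_k=U_k+V_k-V_{k-1}$, with $U_k$ standard normal and $V_k$ standard Cauchy, all independent. With $\omega_k=(U_k,V_{k-1},V_k)$ we get $Z_k=-V_k$ and $Y_k=U_k$. So the MDP holds exactly when $b_n^2=o(\log n)$, although $\E|X_1|=\infty$.
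\end{rem}

\begin{rem}
A stationary $m$-dependent sequence satisfies the MDP under \textbf{(C3)} if and only if \eqref{CLX} holds and its sums over blocks of length $m$ satisfy {\rm(iii)} with the scale $(b_{mn})$. Indeed, the MDP gives \eqref{CLX} through $X_{n+1}=S_{n+1}-S_n$ and Lemma \ref{tails}(a). By Lemma \ref{tails}(b), condition \eqref{CLX} makes an incomplete block superexponentially negligible. Finally, $b_{m\lfloor n/m\rfloor}/b_n\to1$.
\end{rem}

\begin{rem}
Stationarity cannot simply be dropped, and the nonstationary statement in the appendix of \cite{DGJS} needs a further hypothesis. Let the $X_k$ be independent, equal to $\pm\sqrt k$ with probability $1/(2k)$ each and to $0$ otherwise. Then $\Var S_n=n$ and $\max_{k\le n}|X_k|\le\sqrt n$. Put $j=\lceil2b_n\rceil$. With probability at least $e^{-O(j\log j)}$, exactly $j$ terms with $n/2<k\le n$ are nonzero, all of these are positive, and the earlier terms have a nonnegative sum. Hence $\PP(S_n>b_n\sqrt n)\ge e^{-o(b_n^2)}$, and the MDP fails.
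\end{rem}

For bipower variation with constant volatility and no drift, the tail condition of \cite{DGJS} turns out to be necessary. No smoothness, parity or growth assumption is needed.

\begin{cor}\label{bipower}
Assume \textbf{(C3)}. Let $g,h$ be Borel functions, let $v\in\mathbb R$, and let $U_k=\sqrt n\,(W_{k/n}-W_{(k-1)/n})$ for a Brownian motion $W$. Then $\sum_{k=1}^n\big(g(U_k)h(U_{k+1})-v\big)$ satisfies the MDP with some variance if and only if $X_1=g(U_1)h(U_2)-v$ is square integrable, is centred, and satisfies \eqref{CL}.
\end{cor}

\section{Proofs}

\noindent\emph{\textbf{Proof of Theorem \ref{main}}}

If $\E(\tr{X_{k+1}}|\F_k)<1/4$, then $|\mu_k|\le1$ and
$$|G_k-1|\le2\E(\tr{X_{k+1}}|\F_k)<1/2,$$
so $Z_k$ is the principal argument of $G_k$. It follows that $\tr{Z_k}\le4\E(\tr{X_{k+1}}|\F_k)$ in all cases. By \textbf{(C1)},
\begin{equation}\label{null}
\E(\tr{Z_k}|\F_{k-1})\le4\varepsilon,\qquad\E(\tr{Y_k}|\F_{k-2})\le9\varepsilon,\qquad\E\tr{\xi_k}\le18\varepsilon .
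\end{equation}
This proves the last assertion. In the rest of the proof $|t|\le T$, and constants depend only on $T$. We may assume that $\varepsilon=\tau^3$ is positive and as small as we wish.

Define the spread of a random variable by
$$\spr(V)=\inf_{c\in\mathbb R}\E\tr{V-c}^2.$$
Its square root is subadditive, and $\spr(V)\le\spr(V+V')$ when $V'$ is independent of $V$. Also $|\E e^{iV}|\ge1-2\spr(V)$. A segment $(a,b]$ with $0\le a<b\le N$ is called \emph{short} if $\spr(S_b-S_a)\le4\tau$.

The main step is to show that, on a short segment, the $Y_k$ are close to martingale differences with a small total truncated variance.

\begin{lem}\label{near}
Let $(a,b]$ be short, with $b-a\ge3$, and let $I=\{a+2,\dots,b-1\}$. There are constants $y_k$ and $\F_k$-measurable variables $\Delta_k$ and $w_k\ge0$ such that
\begin{equation}\label{A}
|y_k|+|\Delta_k|\le C\varepsilon,\qquad\sum_{a<k<b}\E\Delta_k^2\le C\varepsilon,
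\end{equation}
\begin{equation}\label{B}
\E\Big(\sum_{k=j+2}^{b-1}w_k\Big|\F_j\Big)\le C\tau\qquad(j\ge a),
\end{equation}
and such that $\eta_k=Y_k-y_k+\Delta_k-\Delta_{k-1}$ satisfies, for $k\in I$,
\begin{equation}\label{C}
\big|\E(e^{it\eta_k}-1|\F_{k-1})\big|+\E(\tr{\eta_k}^2|\F_{k-1})\le C\,\E(w_k|\F_{k-1}).
\end{equation}
\end{lem}

\begin{proof}
Put $R_k=S_b-S_k$. For $k>a$, the variable $R_a-X_k$ is the sum of the independent variables $S_{k-1}-S_a$ and $R_k$. Hence $\spr(R_k)\le9\tau$ for $a\le k\le b$. Lemma \ref{levy}, with $x=1/10$ and $q=C\tau$, gives
\begin{equation}\label{jumps}
\E\Big(\sum_{k=j+2}^{b-1}\one_{\{|Y_k|>1\}}\Big|\F_j\Big)\le C\tau\qquad(j\ge a).
\end{equation}

\emph{Step 1: a bounded martingale.} Let
$$\varphi_k=\E e^{iR_k},\qquad h_k=\E(e^{iR_k}|\F_k),$$
$$d_{k+1}=e^{iX_{k+1}}h_{k+1}-h_k,\qquad v_k=\E(|d_{k+1}|^2|\F_k).$$
Then $|\varphi_k|\ge1-18\tau\ge0.9$, $|\varphi_k-\varphi_{k+1}|\le2\varepsilon$ and $v_k\le1$. The martingale $e^{iS_k}h_k=\E(e^{iS_b}|\F_k)$ has increments $e^{iS_k}d_{k+1}$. Since $R_{j+1}$ is independent of $\F_j$, we have for $a\le j<b$
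\begin{equation}\label{energy}
\E\Big(\sum_{k=j+1}^{b-1}v_k\Big|\F_j\Big)=\E\big(|e^{iR_{j+1}}-h_{j+1}|^2\big|\F_j\big)\le1-|\varphi_{j+1}|^2\le36\tau .
\end{equation}

\emph{Step 2: comparison of $h_k$ with $G_k$.} Let $a<k<b$. By \textbf{(C1)}, $\E(h_{k+1}|\F_k)=\varphi_{k+1}$. Moreover $h_b=1$, and for $k+2\le b$,
$$h_{k+1}-\varphi_{k+2}=\E\big((e^{iX_{k+2}}-1)e^{iR_{k+2}}\big|\F_{k+1}\big).$$
Therefore $\Var(h_{k+1}|\F_k)\le4\varepsilon$. From
$$\varphi_{k+1}e^{iX_{k+1}}-h_k=d_{k+1}-e^{iX_{k+1}}(h_{k+1}-\varphi_{k+1})$$
we deduce that $\Var(e^{iX_{k+1}}|\F_k)^{1/2}\le C(\sqrt{v_k}+\sqrt\varepsilon)$.

Now condition the identity $h_{k+1}=e^{-iX_{k+1}}(h_k+d_{k+1})$ on $\F_k$. As $\E(d_{k+1}|\F_k)=0$, we get
$$\varphi_{k+1}-\overline{G_k}\,h_k=\E\big((e^{-iX_{k+1}}-\overline{G_k})\,d_{k+1}\big|\F_k\big).$$
By the Cauchy--Schwarz inequality,
\begin{equation}\label{key}
\big|\varphi_{k+1}-\overline{G_k}\,h_k\big|\le C\big(v_k+\sqrt{\varepsilon v_k}\big).
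\end{equation}

\emph{Step 3: arguments.} Choose arguments $\alpha_k$ of $\varphi_k$ so that $y_k=\alpha_k-\alpha_{k+1}$ is $O(\varepsilon)$. For $a<k<b$ write
$$h_k=r_k\,e^{i(Z_k+\alpha_{k+1}+\delta_k)},\qquad r_k\ge0,\quad|\delta_k|\le\pi .$$
Since $G_k=|G_k|e^{iZ_k}$, inequality \eqref{key} gives $|\delta_k|\le C(v_k+\sqrt{\varepsilon v_k})$. It also shows that $r_k\ge1/2$ unless $v_k$ exceeds a positive absolute constant.

For $k\in I$ put $\beta_k=Y_k-y_k+\delta_k-\delta_{k-1}$. Then
$$r_ke^{i\beta_k}-r_{k-1}=d_k\,e^{-i(Z_{k-1}+\alpha_k+\delta_{k-1})},$$
and the right side has mean zero given $\F_{k-1}$. In particular $|r_k-r_{k-1}|\le|d_k|$. On $\{r_{k-1}\ge1/2\}$ this implies $|e^{i\beta_k}-1|\le4|d_k|$. Taking imaginary parts, we also find
$$r_{k-1}\E(\sin\beta_k|\F_{k-1})=-\E\big((r_k-r_{k-1})\sin\beta_k\big|\F_{k-1}\big).$$
So on that event both $|\E(\sin\beta_k|\F_{k-1})|$ and $\E(1-\cos\beta_k|\F_{k-1})$ are at most $8v_{k-1}$. On its complement $v_{k-1}$ is bounded below. In all cases,
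\begin{equation}\label{beta}
\big|\E(e^{i\beta_k}-1|\F_{k-1})\big|\le Cv_{k-1}.
\end{equation}

Finally set
$$\Delta_k=\delta_k\one_{\{v_k\le\varepsilon\}},\qquad w_k=v_{k-1}+v_k+\one_{\{|Y_k|>1\}}.$$
Then $|\Delta_k|\le C\min(\varepsilon,\sqrt{\varepsilon v_k})$ and $|\delta_k-\Delta_k|\le Cv_k$. Thus \eqref{A} and \eqref{B} follow from \eqref{jumps} and \eqref{energy}. Since $|\eta_k-\beta_k|\le Cw_k$, inequality \eqref{beta} gives
$$|\E(e^{i\eta_k}-1|\F_{k-1})|\le C\E(w_k|\F_{k-1}).$$
To obtain \eqref{C}, note that $|\eta_k|>2$ implies $|Y_k|>1$, and use
$$\tr x^2\le3(1-\cos x)+\one_{\{|x|>2\}},\qquad|e^{itx}-1-t(e^{ix}-1)|\le C\tr x^2.$$
\end{proof}

\begin{lem}\label{local}
For every short segment $(a,b]$,
$$\Big|\E e^{it(S_b-S_a)}-\prod_{a<k\le b}\E e^{it\xi_k}\Big|\le C\tau^{3/2}.$$
\end{lem}

\begin{proof}
If $b-a<3$, both terms are $1+O(\varepsilon)$. Otherwise apply Lemma \ref{near}, set $\eta_k=0$ for $k\notin I$, and put
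$$e_k=e^{it\eta_k},\qquad y=\sum_{k\in I}y_k,\qquad\Psi=\sum_{k\in I}\E\big(e_{k-1}(e_k-1)\big).$$
By \eqref{B} and \eqref{C}, $\Psi=O(\tau)$. We show that both terms in the lemma equal $e^{ity}(1+\Psi)+O(\tau^{3/2})$. Sums over $k$ run over $I$.

\emph{The dependent sum.} Let $P_j=\prod_{k\le j}e_k$ and $P_j^*=\max_{l\le j}|P_l-1|$. We have
$$S_b-S_a-y-\sum_k\eta_k=X_{a+1}+X_b+Z_{a+1}-Z_{b-1}+\Delta_{a+1}-\Delta_{b-1},$$
so $\E e^{it(S_b-S_a-y)}=\E P_{b-1}+O(\varepsilon)$.

Consider the Doob decomposition of $P_j-1$. By \eqref{B} and \eqref{C}, its predictable part has expected total variation $O(\tau)$, and its martingale part has second moment $O(\tau)$. Doob's inequality gives $\E P_{b-1}^*\le C\sqrt\tau$. Conditioning on $\F_{k-1}$ and then summing by parts, we obtain
\begin{align*}
|\E P_{b-1}-1-\Psi|&=\Big|\sum_k\E\big((P_{k-2}-1)e_{k-1}(e_k-1)\big)\Big|\le C\sum_k\E(P^*_{k-2}w_k)\\
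&=C\sum_{j\in I}\E\Big((P_j^*-P^*_{j-1})\sum_{k\ge j+2}w_k\Big)\le C\tau\,\E P^*_{b-1}\le C\tau^{3/2}.
\end{align*}

\emph{The product.} Replace $Y_k$ by $0$ for $k\notin I$ in \eqref{xi}. This affects at most four factors, each by $O(\varepsilon)$, and makes $\xi_k=0$ outside $I$. Let $B_k=\{|Y_k|>\tau\}$. Since $|Y_k-\eta_k|\le C\varepsilon\le\tau/2$,
\begin{equation}\label{count}
\sum_k\PP(B_k)\le4\tau^{-2}\sum_k\E\tr{\eta_k}^2\le C/\tau .
\end{equation}
Put $\zeta_k=\eta_k\one_{B_{k-1}^c}+\eta_{k+1}\one_{B_k}$. Then
$$e^{it\zeta_k}-1=\one_{B^c_{k-1}}(e_k-1)+\one_{B_k}\big(e_k\one_{B^c_{k-1}}+\one_{B_{k-1}}\big)(e_{k+1}-1).$$
The coefficients of $e_k-1$ and $e_{k+1}-1$ are predictable, so
\begin{equation}\label{abs}
\sum_k|\E e^{it\zeta_k}-1|\le C\tau .
\end{equation}
Shifting the index in the second term gives
$$\Psi-\sum_k(\E e^{it\zeta_k}-1)=\sum_k\E\Big((e_k-1)(e_{k-1}-1)\big(\one_{B^c_{k-1}}+\one_{B_{k-1}\cap B_{k-2}}\big)\Big).$$
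On $B_{k-1}^c$ we have $|e_{k-1}-1|\le C\tau$, so the first indicator contributes $O(\tau^2)$ by \eqref{B} and \eqref{C}. By \eqref{null} and \eqref{count}, the second contributes at most
$$C\sum_k\E\big(\one_{B_{k-2}}\tr{\eta_k}\big)\le C\varepsilon/\tau=C\tau^2.$$

It remains to pass from $\zeta_k$ to $\xi_k$. We have $\xi_k-y_k=\zeta_k+\chi_k$, where
$$\chi_k=\Delta_{k-1}-\Delta_k+(Y_{k+1}-\eta_{k+1})\one_{B_k}-(Y_k-\eta_k)\one_{B_{k-1}}.$$
These terms telescope, so $|\sum_k\chi_k|\le C\varepsilon$. By \eqref{A} and \eqref{count}, $\sum_k\E\chi_k^2\le C\varepsilon$. Also $\sum_k\E\tr{\zeta_k}^2\le C\tau$, and for real $\zeta,\chi$,
$$|e^{it(\zeta+\chi)}-e^{it\zeta}-it\chi|\le C\big(|\chi|\tr\zeta+\chi^2\big).$$
Hence the numbers $z_k=\E e^{it(\xi_k-y_k)}-1$ satisfy
$$\sum_kz_k=\Psi+O(\tau^2+\sqrt{\varepsilon\tau}+\varepsilon)=\Psi+O(\tau^2).$$
Moreover $|z_k|\le|\E e^{it\zeta_k}-1|+C(\E\chi_k^2)^{1/2}$, so $\sum_k|z_k|^2\le C\tau^2$ by \eqref{abs}. It follows that $\prod_k(1+z_k)=1+\Psi+O(\tau^2)$.
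\end{proof}

We now finish the proof of the theorem. Cut $(0,N]$ into consecutive segments, ending each one as soon as the spread of its sum reaches $\tau$. One step changes the square root of the spread by at most $\sqrt\varepsilon$. So every segment is short, and all but the last have spread at least $\tau$. Let $f_j$ be the characteristic function of the sum over the $j$th segment, and put $J=\lceil\tau^{-7/5}\rceil$.

Deleting the last variable of each segment makes the segment sums independent, and each deletion changes a characteristic function by $O(\varepsilon)$. If there are at most $J$ segments, Lemma \ref{local} therefore bounds the integrand in the theorem by $CJ\tau^{3/2}\le C\tau^{1/10}$.

If there are more than $J$ segments, apply the same argument to the first $J$ of them. With $f=f_1\cdots f_J$, it gives
$$|\E e^{itS_N}|+\Big|\prod_{k=1}^N\E e^{it\xi_k}\Big|\le2|f(t)|+C\tau^{1/10}.$$
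Let $V=V_1+\dots+V_J$, where the $V_j$ are independent with characteristic functions $f_j$, and let primes denote independent copies. Esseen's concentration inequality \cite{Es} states that
$$Q:=\sup_x\PP(x\le V\le x+1)\le C\Big(\sum_j\E\tr{V_j-V_j'}^2\Big)^{-1/2}.$$
Since $\E\tr{V_j-V_j'}^2\ge\spr(V_j)$, we have $Q\le C(J\tau)^{-1/2}$. The Fourier transform of $(1-|t|/2T)_+$ is $O(1/(1+x^2))$, so
$$\int_{-T}^T|f(t)|^2dt\le C\,\E\frac1{1+(V-V')^2}\le CQ.$$
Thus $\int_{-T}^T|f|\le C(J\tau)^{-1/4}\le C\tau^{1/10}$. As $\tau^{1/10}=\varepsilon^{1/30}$, the theorem follows.\quad$\Box$

\vspace{10pt}
\noindent\emph{\textbf{Proof of Corollary \ref{array}}}

Suppose that one of the two centred sums converges to $\mathcal L$. By Theorem \ref{main}, the characteristic functions of the other converge to that of $\mathcal L$ in $L^1([-T,T])$ for every $T$. Fourier transforms of continuous functions with compact support are dense in $C_0(\mathbb R)$. So the laws converge vaguely to $\mathcal L$, and hence weakly. The array $(\xi^*_{n,k})$ is null and has independent entries. The remaining statements are the classical theorems of Khinchin and Gnedenko for this array; see \cite{GK} or \cite[Chapter 15]{Ka}.\quad$\Box$

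\vspace{10pt}
\noindent\emph{\textbf{Proof of Proposition \ref{clt}}}

From now on $Z_k$ is the conditional median, and constants may depend on the law of the sequence. Write
$$p(x)=\PP(|X_1|>x),\quad q_n(x)=\max_{k\le n}\PP(|S_k|>x),\quad O_n=\max_{0\le k\le n}|M_k-M_0|.$$
If $|Z_k|>x$, then $\PP(|X_{k+1}|>x|\F_k)\ge1/2$. Hence
\begin{equation}\label{Ztail}
\PP(|Z_k|>x|\F_{k-1})\le2p(x),\qquad\PP(|Y_k|>3x|\F_{k-2})\le5p(x).
\end{equation}
By successive conditioning and a union bound, any $r$ distinct positive indices satisfy
\begin{equation}\label{half}
\PP\big(|Z_k|>x\text{ for at least half of these indices}\,\big|\,\F_0\big)\le(8p(x))^{r/2}.
\end{equation}

We also need two consequences of Lemma \ref{levy} with $c_k=0$:
\begin{gather}
(n-2)\,\PP(|Y_1|>9x)\le20\,q_n(x)\qquad\text{if }q_n(x)\le1/10,\label{LY}\\
\PP(O_n>9x)\le n\,\PP(|Y_1|>x)+5q_n(x)\,\PP(O_n>x).\label{HJ}
\end{gather}
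The first is \eqref{L2}. For the second, let $j$ be the first index with $|M_j-M_0|>x$. If $O_n>9x$ and $|Y_k|\le x$ for $1\le k\le n$, then $j<n$ and $|M_{j+1}-M_0|\le3x$. So $|M_k-M_{j+1}|>6x$ for some $k\in(j,n]$, which forces $\max_{j<k\le n}|M_k-S_{j+1}|>3x$. Given $\F_j$, this has probability at most $5q_n(x)$, by \eqref{L1} with $b=n+1$.

\begin{lem}\label{gordin}
Suppose that $Y_1\in L^{3/2}$, and let $\bar y=\E Y_1$. There is an $\F_0$-measurable $\Gamma_0\in L^{3/2}$ whose shifts $\Gamma_k$ satisfy
\begin{equation}\label{poisson}
\Gamma_0=\E(Y_1-\bar y+\Gamma_1|\F_0).
\end{equation}
Moreover, for each $\delta>0$ there is $K<\infty$ such that
\begin{equation}\label{small}
\big\|\E(|\Gamma_1|\,|\F_0)\big\|_s\le K+\delta\|Y_1\|_s\qquad\text{for all }s\in[3/2,2].
\end{equation}
\end{lem}

\begin{proof}
The conditional H\"older inequality shows that, for $s\in[3/2,2]$,
\begin{equation}\label{holder}
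\big\|\E(|V|\one_A|\F_0)\big\|_s\le\alpha^{1/3}\|V\|_s\qquad\text{if }\PP(A|\F_0)\le\alpha .
\end{equation}

We resample the past. On an enlarged space take a copy $(\tilde X_k,\tilde Z_k)_k$ of $(X_k,Z_k)_k$ such that $\tilde X_k=X_k$ for $k\ge2$, and such that the copy is conditionally independent of $(\omega_k)$ given $(X_k)_{k\ge2}$. By \textbf{(C1)}, the whole copy is independent of $\F_0$. Put $W_k=\tilde Z_k-Z_k$. With the obvious notation, $W_k-W_{k-1}=\tilde Y_k-Y_k$ for $k\ge2$.

Fix $n\ge1$ and a large $x$, and let $A_r$ be the event that $|W_n|,\dots,|W_{n+r-1}|$ all exceed $2x$. By \eqref{half}, $\PP(A_r|\F_0)\le2(8p(x))^{r/2}$. Following $W$ until it enters $[-2x,2x]$, we get
$$|W_n|\le2x+\sum_{r\ge1}|\tilde Y_{n+r}-Y_{n+r}|\one_{A_r}.$$
So \eqref{holder} gives $\|\E(|W_n|\,|\F_0)\|_s\le2x+\gamma(x)\|Y_1\|_s$, where $\gamma(x)$ does not depend on $n$ or $s$ and tends to $0$ as $x\to\infty$. Since the copy is independent of $\F_0$,
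\begin{equation}\label{bounded}
\Big\|\E\Big(\sum_{k=2}^n(Y_k-\bar y)\Big|\F_0\Big)\Big\|_s=\|\E(W_1-W_n|\F_0)\|_s\le4x+2\gamma(x)\|Y_1\|_s .
\end{equation}

The variables $\E(\sum_{k=1}^n(Y_k-\bar y)|\F_0)$ are thus bounded in $L^{3/2}$. Let $\Gamma_0$ be a weak limit point of their Ces\`aro means. It satisfies \eqref{poisson}. Balls of $L^s$ are weakly closed in $L^{3/2}$, so $\|\E(\Gamma_1|\F_0)\|_s$ obeys the bound in \eqref{bounded}. Finally,
$$|\Gamma_1|\le|\bar y|+\E(|Y_2|\,|\F_1)+|\E(\Gamma_2|\F_1)|,$$
and $\|\E(|Y_2|\,|\F_0)\|_s\le3x+(5p(x))^{1/3}\|Y_1\|_s$ by \eqref{Ztail} and \eqref{holder}. Taking $x$ large gives \eqref{small}.
\end{proof}

By \eqref{poisson}, the variables $D_k=Y_k-\bar y+\Gamma_k-\Gamma_{k-1}$ are martingale differences.

Assume (b). Then $\Gamma_0\in L^2$ by \eqref{poisson} and \eqref{small}, so (c) holds with $H_k=Z_k+\Gamma_k$. We also get $n^{-1}\E(M_n-M_0)^2\to\E D_1^2$. Doob's inequality and the bound $\max_k\Gamma_k^2\le\sum_k\Gamma_k^2$ give
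\begin{equation}\label{doob}
\E O_n^2\le Cn.
\end{equation}
The implication from (c) to (a), with $\sigma^2=\E D_1^2$, is the CLT for stationary ergodic martingale differences \cite{Bi}.

For the implication from (a) to (b), we use only the tightness of $S_n/\sqrt n$. Choose $A$ such that $q_n(A\sqrt n)\le1/100$ for all $n$. By \eqref{LY}, $\PP(|Y_1|>x)=O(x^{-2})$. So $Y_1\in L^s$ for every $s<2$, and Lemma \ref{gordin} applies. Integrating \eqref{HJ} over $x\ge A\sqrt n$ gives
$$\tfrac19\,\E O_n\le A\sqrt n+C\sqrt n+\tfrac1{20}\,\E O_n .$$
Hence $\E O_n\le C\sqrt n$. It follows that $\bar y=0$ and $\E|D_1+\dots+D_n|\le C\sqrt n$. Burkholder's weak-type inequality \cite{Bu},
$$\PP\Big(\sum_{k\le n}D_k^2>\lambda^2\Big)\le\frac C\lambda\,\E|D_1+\dots+D_n|,$$
shows that $n^{-1}\sum_{k\le n}D_k^2$ is tight. By the ergodic theorem, $D_1\in L^2$.

To return to $Y_1$, we use the median property. We have $Y_1=(X_1-Z_0)+Z_1$. So for large $x$, each of the events $\{Y_1\le x\}$ and $\{Y_1\ge-x\}$ has probability at least $1/2-2p(x)\ge1/3$ given $\F_0$. Since $\Gamma_0=Y_1+\Gamma_1-D_1$ is $\F_0$-measurable,
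$$|\Gamma_0|\le x+3\,\E\big(|\Gamma_1|+|D_1|\,\big|\F_0\big).$$
With $\delta=1/12$ in \eqref{small}, we obtain for $3/2\le s<2$
$$\|Y_1\|_s\le\|D_1\|_s+2\|\Gamma_0\|_s\le7\|D_1\|_2+2x+6K+\tfrac12\|Y_1\|_s .$$
The norms $\|Y_1\|_s$ are finite, so they stay bounded as $s\uparrow2$. This proves (b).\quad$\Box$

\vspace{10pt}
\noindent\emph{\textbf{Proof of Theorem \ref{mdp}}}

Put $a_n=b_n\sqrt n$ and $\theta_n=b_n/\sqrt n$, so that $\theta_na_n=b_n^2$. We often write $a$ and $\theta$, and we take $n$ large. Let $\hat V$ denote $V$ clipped to $[-a,a]$.

Call a sequence $(V_n)$ \emph{light} if
$$\sup_n\E e^{\lambda\theta(|V_n|\wedge a)}<\infty\qquad\text{for every }\lambda>0.$$
Equivalently, for every $\lambda>0$ we have $\PP(|V_n|>y)\le C_\lambda e^{-\lambda\theta y}$ for $0\le y\le a$. A sum of two light sequences is light. We shall use the following fact.

\vspace{5pt}
\noindent$(*)$ \emph{Suppose that $(V_n)$ is light, that $\theta V_n\Longrightarrow\mathcal N(0,\sigma^2)$ with $\sigma\ge0$, and that $N_n\sim b_n^2$. Then a sum of $N_n$ independent copies of $V_n$ satisfies the MDP with variance $\sigma^2$.}
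\vspace{5pt}

Indeed, $N_n\PP(V_n\ne\hat V_n)\le C_\lambda e^{-\lambda b_n^2}$ for every $\lambda>0$. By uniform integrability, $\E e^{\lambda\theta\hat V_n}\to e^{\lambda^2\sigma^2/2}$ for every real $\lambda$. So $(*)$ follows from the G\"artner--Ellis theorem and exponential equivalence \cite{DZ}.

Let $\ell=\ell_n=\lceil\theta^{-2}\rceil$ and $N=\lfloor n/\ell\rfloor\sim b_n^2$. Decompose
\begin{equation}\label{blocks}
S_{N\ell}=\sum_{i=1}^N\big(S_{i\ell-1}-S_{(i-1)\ell}\big)+\sum_{i=1}^NX_{i\ell}.
\end{equation}
Each of the two sums has i.i.d.\ terms. Under \eqref{CLX}, the constant sequence $X_1$ is light by Lemma \ref{tails}(b). Then $(*)$ with $\sigma=0$ shows that the second sum, divided by $a$, is superexponentially negligible at speed $b_n^2$.

\medskip
It is clear that (i) implies (ii).

\medskip
\emph{Proof that {\rm(ii)} implies {\rm(iii)}.} For $k\le n$ write $S_k=S_{n+k}-(S_{n+k}-S_k)$. Since $a_{n+k}\le2a_n$ and $b_{n+k}\ge b_n$, we get for each large $A$ and all large $n$
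\begin{equation}\label{qn}
q_n(3Aa_n)\le2e^{-cA^2b_n^2/2}.
\end{equation}
As $p\le q_n$, Lemma \ref{tails}(a) gives \eqref{CLX}. Together with \eqref{LY}, it also gives \eqref{CLY}.

By the proof of Proposition \ref{clt}, it remains to show that $S_n/\sqrt n$ is tight. Suppose that it is not. Then, up to a change of sign, there is $\delta>0$ such that for every $A$ we have $\PP(S_{l-1}>5A\sqrt l)\ge\delta$ for infinitely many $l$. The sequence $\theta_n^{-2}=n/b_n^2$ tends to infinity with increments at most $b_n^{-2}$, so $\ell_n$ takes every large integer value.

Since $N\sqrt\ell\sim a_n$, the first sum in \eqref{blocks} exceeds $4Aa_n$ with probability at least $\delta^N$ for infinitely many $n$. The second sum is negligible, so \eqref{qn} forces $\log\delta\le-cA^2/2$. This is false for large $A$.

\medskip
\emph{Proof that {\rm(iii)} implies {\rm(i)}.} We claim that
\begin{equation}\label{claim}
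(S_{k_n})\text{ is light whenever }0\le k_n\le\ell_n .
\end{equation}
Granting this, Proposition \ref{clt} and $(*)$ give the MDP for the first sum in \eqref{blocks}. The second sum is negligible, and so is the light remainder $S_n-S_{N\ell}$. This proves (i).

The $Y_k$ have the right tails for \eqref{claim}, but they need not be finitely dependent. We recover finite dependence by taking empirical medians of the partial sums over windows of length $L=\lceil\log(1/\theta)\rceil$.

Let $F_\lambda(x)=\tr{\theta x}^2e^{\lambda\theta(|x|\wedge a)}$. Call $(V_n)$ \emph{small} if $\E F_\lambda(V_n)\le C_\lambda L\theta^2$ for every $\lambda>0$. Small sequences are light. A sum of two small sequences is small, because $F_\lambda$ is nondecreasing in $|x|$ and $F_\lambda(2x)\le4F_{2\lambda}(x)$.

\emph{Step 1: $O_L$ is small.} The variables $X_1$ and $Z_1$ are light, and $\E e^{\lambda\theta(|X_1|\wedge a)}\to1$. Separating even and odd indices by the Cauchy--Schwarz inequality gives
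$$\E\exp\Big(\lambda\theta\sum_{k=1}^L(|X_k|\wedge a)\Big)=e^{o(L)}.$$
Since $O_L\le\sum_{k=1}^L|X_k|+2\max_{0\le k\le L}|Z_k|$, it follows that
$$\PP(O_L>y)\le C_\lambda\theta^{-1}e^{-\lambda\theta y}\qquad(y\le a).$$
For $y\ge1/\theta$, inequality \eqref{doob} also gives $\PP(O_L>y)\le CL\theta^2$. The geometric mean of these two bounds, with weights $1/3$ and $2/3$, shows that $O_L$ is light.

As $|S_k|\le O_L+|Z_0|+|Z_k|$ for $k\le L$, we get $q_L(y)\le C_\lambda e^{-\lambda\theta y}$ for $y\le a$. Insert this in \eqref{HJ}. Bound $\PP(O_L>x)$ there by \eqref{doob}, and bound the tail of $Y_1$ by \eqref{CLY} and Lemma \ref{tails}(b). The result is
$$\PP(O_L>y)\le C_\lambda Ly^{-2}e^{-\lambda\theta y}\qquad(0<y\le a)$$
for every $\lambda>0$. This controls the contribution of $\{O_L>1/\theta\}$ to $\E F_\lambda(O_L)$. The rest is controlled by \eqref{doob}.

\emph{Step 2: empirical medians.} Let $m_i$ be the smallest median of the $L$ numbers $S_k$, $iL<k\le(i+1)L$. The variables $V_i=m_i-M_{iL}$ all have the same law.

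Let $Z^\circ$ be the $\lceil L/2\rceil$th largest of $|Z_1|,\dots,|Z_L|$. More than half of $S_1,\dots,S_L$ lie within $O_L+Z^\circ$ of $M_0$, so $|V_0|\le O_L+Z^\circ$. Choose $x_0$ with $8p(x_0)\le e^{-8}$. For $y\ge x_0$ and $L\ge4$, inequality \eqref{half} gives
$$\PP(Z^\circ>y)\le(8p(y))^{L/2}\le8e^{-2L}p(y)\le8\theta^2p(y).$$
Thus $\E F_\lambda(Z^\circ)\le F_\lambda(x_0)+8\theta^2\E F_\lambda(X_1)\le C_\lambda\theta^2$, and $V_0$ is small.

Put $\rho_i=m_i-m_{i-1}$ and $U=M_L-M_0$. Then $\rho_1=U+V_1-V_0$ is small. For real $u,v,v'$,
$$|\sin(u+v'-v)-\sin u-\sin v'+\sin v|\le C\big(\tr u^2+\tr v^2+\tr{v'}^2\big).$$
Also $|\E\sin\theta U|\le\theta^2\E U^2$, because $\E U=0$. Hence $|\E\sin\theta\rho_1|\le CL\theta^2$. Since $|e^{\lambda\theta\hat x}-1-\lambda\sin\theta x|\le C_\lambda F_{|\lambda|}(x)$, we obtain for every real $\lambda$
\begin{equation}\label{mgf}
\E e^{\lambda\theta\hat\rho_1}\le1+C_\lambda L\theta^2 .
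\end{equation}

\emph{Step 3: summation.} The variable $\rho_i$ is a function of the $X_k$ with $(i-1)L+2\le k\le(i+1)L$. So $(\rho_i)$ is stationary and $1$-dependent. Let $r=\lfloor k_n/L\rfloor$, so that $rL\theta^2\le2$. Separating even and odd indices and using \eqref{mgf}, we get
$$\E\exp\Big(\lambda\theta\sum_{i=1}^r\hat\rho_i\Big)\le C_\lambda\qquad(\lambda\in\mathbb R).$$
Since $\rho_1$ is small, $r\PP(\rho_1\ne\hat\rho_1)\le C_\lambda e^{-\lambda\theta a}$ for every $\lambda>0$. Hence $m_r-m_0$ is light. Finally,
$$|S_{k_n}-(m_r-m_0)|\le|Z_{k_n}|+|M_{k_n}-M_{rL}|+|V_r|+|V_0|+|Z_0|,$$
and every term on the right is light. This proves \eqref{claim}.\quad$\Box$

\vspace{10pt}
\noindent\emph{\textbf{Proof of Corollary \ref{bipower}}}

The law of $(U_k)$ does not depend on $n$. Take $\omega_k=(U_k,U_{k+1})$, and let $u$ be a median of $h(U_1)$. We may take $Z_k=u\,g(U_{k+1})-v$, which gives
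$$Y_1=g(U_1)\big(h(U_2)-u\big)+u\,g(U_2)-v .$$

We claim that $\PP(|X_1|>Cx)\le C\,\PP(|Y_1|>x)$ for $x\ge1$. If $h(U_2)=u$ almost surely, then $Y_1$ has the law of $X_1$. Otherwise there is $\delta>0$ such that the event
$$\{|h(U_2)-u|\ge\delta,\ |g(U_2)|\le1/\delta\}$$
has positive probability. This event is independent of $U_1$, so $\PP(|g(U_1)|>Cx)\le C\,\PP(|Y_1|>x)$. The claim then follows from $X_1=Y_1+u\,g(U_1)-u\,g(U_2)$.

The reverse comparison is \eqref{Ztail}. So $X_1\in L^2$ if and only if $Y_1\in L^2$, and in that case the two means agree. By Lemma \ref{tails}(b), conditions \eqref{CL} and \eqref{CLY} are equivalent. Since \eqref{CL} implies \eqref{CLX}, Theorem \ref{mdp} gives the result.\quad$\Box$

\section{Appendix A}

We begin with some bibliographical notes. Moderate deviations for stationary $m$-dependent vectors were studied by Chen \cite{C97}. The new feature of Theorem \ref{mdp} is that it covers the slow scales, at which \eqref{CL} is not necessary. For sharp Cram\'er-type estimates under weak dependence and moment assumptions, see Jirak \cite{Ji}. The role of telescoping terms in degenerate $m$-dependent sums is discussed by Janson \cite{J13}.

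Several devices used above are classical. The quantity $\Psi$ in Lemma \ref{local} is a difference between sums of two terms and of one term, of the kind used for stable limits in \cite{JK,BJMW}. The summation by parts in that lemma is the one in Garsia's inequality \cite{Ga}. Inequality \eqref{HJ} follows the scheme of Hoffmann-J{\o}rgensen \cite{HJ}. The step from an $L^1$ bound on a stationary martingale to square integrable increments goes back to Gordin; see Esseen and Janson \cite{EJ}.

Conditional medians of the whole remaining sum appear in Lo\`eve's extension of L\'evy's inequality \cite{Lo}. The next lemma shows that under \textbf{(C1)} it is enough to look one step ahead.

\subsection{A maximal inequality for the corrected sums}

\begin{lem}\label{levy}
Assume \textbf{(C1)}. Let $j<b$ and $x>0$, and let $c_k$ and $q$ be constants such that
$$\PP(|S_b-S_k-c_k|>x)\le q\qquad(j<k\le b).$$
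Suppose that the $Z_k$, $j<k<b$, are conditional medians and $\kappa=1/5$, or that they are circular means, $x=1/10$ and $\kappa=1/100$. Then
\begin{equation}\label{L1}
\PP\Big(\max_{j<k<b}|M_k-S_{j+1}-c_{j+1}+c_{k+1}|>3x\,\Big|\,\F_j\Big)\le q/\kappa .
\end{equation}
If moreover $q\le\kappa/2$ and $\PP(|X_k|>x)\le1/2$ for all $k$, then
\begin{equation}\label{L2}
\E\Big(\sum_{k=j+2}^{b-1}\one_{\{|Y_k|>9x\}}\,\Big|\,\F_j\Big)\le4q/\kappa .
\end{equation}
\end{lem}

\begin{proof}
Suppose that the conditional law of $X_{k+1}$ gives mass at least $1-2\kappa$ to an interval $[u-2x,u+2x]$. We claim that $|Z_k-u|\le3x$. Every median lies in the interval, which settles the first case. In the second case, the contribution of the interval to $e^{-iu}G_k$ has modulus at least $0.9$ and argument in $[-0.2,0.2]$. The remaining contribution has modulus at most $0.02$, and the claim follows.

We may assume that $q\le\kappa$. The martingale
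$$\pi_k=\PP\big(|S_b-S_{j+1}-c_{j+1}|>x\,\big|\,\F_k\big)$$
satisfies $\pi_j\le q$ by \textbf{(C1)}. For $j<k<b$, the variable $S_b-S_{k+1}$ is independent of $\F_k$, so
$$\PP\big(|S_{k+1}-S_{j+1}-c_{j+1}+c_{k+1}|>2x\,\big|\,\F_k\big)\le\pi_k+q .$$
When $\pi_k\le\kappa$, the claim applies with $u=S_{j+1}+c_{j+1}-c_{k+1}-S_k$. So the event in \eqref{L1} implies $\max_k\pi_k>\kappa$, and Doob's inequality gives \eqref{L1}.

For \eqref{L2}, note that $X_{k+1}$ lies within $2x$ of $c_k-c_{k+1}$ with probability at least $1-2q>1/2$. Hence $|c_k-c_{k+1}|\le3x$. Outside the event in \eqref{L1}, we therefore have $|Y_k|\le9x$ for $j+2\le k<b$.

Let $\Lambda_j$ be the sum in \eqref{L2}. We have shown that $\PP(\Lambda_j\ge1|\F_j)\le q/\kappa$, and the same holds for every later starting index. If $k$ is the first index counted in $\Lambda_j$, then $\Lambda_j\le2+\Lambda_k$. Backward induction on $j$ gives
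$$\E(\Lambda_j|\F_j)\le\frac q\kappa\Big(2+\frac{4q}\kappa\Big)\le\frac{4q}\kappa .$$
\end{proof}

\subsection{Tail conditions}

Recall that $a_n=b_n\sqrt n$ and $\theta_n=b_n/\sqrt n=a_n/n$.

\begin{lem}\label{tails}
Assume \textbf{(C3)}. For a random variable $V$ and $\alpha\in\{0,1\}$, consider the condition
\begin{equation}\label{CLa}
b_n^{-2}\log\big(n^\alpha\PP(|V|>a_n)\big)\longrightarrow-\infty .
\end{equation}
\begin{enumerate}[\rm(a)]
\item Condition \eqref{CLa} holds if, for some $c>0$ and all large $A$,
$$\limsup_{n\to\infty}b_n^{-2}\log\big(n^\alpha\PP(|V|>Aa_n)\big)\le-cA^2.$$
\item If \eqref{CLa} holds, then for every $\lambda>0$ there is $C_\lambda$ such that
$$\PP(|V|>y)\le C_\lambda\,y^{-2\alpha}e^{-\lambda\theta_ny}\qquad(n\ge1,\ 0<y\le a_n).$$
\end{enumerate}
\end{lem}

\begin{proof}
By \textbf{(C3)}, $a_k<a_{k+1}\le2a_k$. For $a_1\le y\le a_n$, choose $k\le n$ with $a_k\le y<a_{k+1}$. Then
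\begin{equation}\label{scale}
b_k^2=\theta_ka_k\ge\theta_ny/2,\qquad\frac1k=\frac{b_k^2}{a_k^2}\le\frac{4b_k^2}{y^2}.
\end{equation}

For (a), take $y=a_n/A$. Then \eqref{scale} gives $b_k^2\ge b_n^2/(2A)$ and $n\le4A^2k$. Since $\PP(|V|>a_n)\le\PP(|V|>Aa_k)$, the upper limit of the left side of \eqref{CLa} is at most $-cA/2$. Now let $A\to\infty$.

For (b), condition \eqref{CLa} gives
$$\PP(|V|>y)\le\PP(|V|>a_k)\le C_\lambda k^{-\alpha}e^{-(2\lambda+1)b_k^2},$$
and \eqref{scale} yields the stated bound. The range $y<a_1$ is covered by enlarging $C_\lambda$.
\end{proof}

\end{document}
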